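\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage[scale=0.75]{geometry}
\usepackage{hyperref}

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem*{assum}{Assumption}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}
\newtheorem{exam}{Example}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bG}{\mathbb{G}}
\newcommand{\bN}{\mathbb{N}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}

\begin{document}
\title{Secret diffuseness and pure strategy equilibria in games with correlated information}
\author{Claude}
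\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider games with finitely many players, a common prior, compact metric action spaces, and integrably bounded payoffs that are continuous in actions. For independent types and private values, He and Sun proved that relative diffuseness of information yields a pure strategy equilibrium. We find the exact condition for a given correlated prior, allowing interdependent payoffs. Suppose that payoff-relevant information is countably generated, and that the joint law of the belief hierarchies is absolutely continuous with respect to the product of its marginals. Then every game has a pure strategy equilibrium if and only if information is ``secretly diffuse''. Necessity does not use absolute continuity, and one game witnesses it for all priors. For finite-dimensional Gaussian information, secret diffuseness is equivalent to a rank condition that is checked against one opponent at a time. With three or more players it can hold even though no player observes a nontrivial event independent of her opponents' pooled information.

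\smallskip
\textbf{JEL classification}: C62; C72; D82

\smallskip
\textbf{Keywords}: Correlated information; Pure strategy equilibrium; Secret diffuseness; Belief hierarchy; Gaussian signals
\end{abstract}

\tableofcontents
\setlength{\parskip}{4pt}

\section{Introduction}\label{sec-intro}

In the model of Harsanyi \cite{Har}, private information can sometimes take the place of randomization. With finitely many actions, independent atomless types and private values, a pure strategy equilibrium always exists \cite{RR,MW}. With uncountably many actions it need not \cite{KRS}, unless more is assumed, such as saturation of the type spaces \cite{KZ14}. He and X.~Sun \cite[Theorem~1]{HS} gave a condition that is compatible with ordinary type spaces. Keeping independence and private values, they proved existence under \emph{relative diffuseness}: each player's information is nowhere equivalent to its payoff-relevant part.

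Correlated types and interdependent payoffs were treated later. He and Y.~Sun \cite{HS19} use ``coarser inter-player information'' for finite actions, and He, Sun, Sun and Zeng \cite{HSSZ} use ``decomposable coarser payoff-relevant information'' for general actions. Roughly, these conditions let the density of the prior depend on each type only through a coarse $\sigma$-algebra, up to finitely many factors. Both papers prove converses, which show that nowhere equivalence cannot be dropped. That leaves open whether a given prior must have such a form.

We answer the question for a given information structure: when does every game played on it have a pure strategy equilibrium? Relative diffuseness has to be changed in two ways. The payoff-relevant information must be enlarged to the hierarchies of beliefs about it. The remaining information must then supply each player with a uniform random variable, in such a way that each player regards her opponents' variables as independent draws unrelated to the state and the hierarchies. We call this \emph{secret diffuseness}. Theorem~\ref{thm-main} shows that it is necessary under every prior, for any fixed uncountable compact metric action spaces. It is sufficient when the joint law of the hierarchies is absolutely continuous with respect to the product of its marginals. For independent private values it reduces to relative diffuseness, so the theorem of \cite{HS} is a special case.

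We then show how to decide whether the condition holds. Theorem~\ref{thm-linear} proves it equivalent to the solvability of certain linear equations by bounded functions that are not too small. Theorem~\ref{thm-gauss} uses this to settle the finite-dimensional Gaussian case. There secret diffuseness holds exactly when, for every ordered pair of players, the first has a nonzero linear signal uncorrelated with her own hierarchy and with the signals of the second. This gives existence under priors with no decomposition of the kind described above (Examples~\ref{ex-circle} and~\ref{ex-gauss}). On the negative side, independence in the theorem of \cite{HS} cannot be weakened to conditional independence given an unobserved binary state, or to pairwise independence (Examples~\ref{ex-binary} and~\ref{ex-pair}).

Several ingredients are borrowed. Randomizing by means of secret events is the idea of Aumann \cite{Aum}; see also \cite{GP,KZ18}. His events are secret from all opponents pooled together, which is more than we require. Belief hierarchies and the pull-back of equilibria along them are standard \cite{MZ,FM}, and so is the design of games that elicit beliefs \cite{Gos,DFM,BM}. The iteration in the proof of Theorem~\ref{thm-linear} adapts the construction by Nazarov and Olevskii \cite{NO} of an indicator function with small spectrum.

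Section~\ref{sec-model} describes the model and Section~\ref{sec-sd} defines secret diffuseness. The main theorem is stated in Section~\ref{sec-exist}. Section~\ref{sec-verify} contains the linear criterion and its applications. Section~\ref{sec-conclusion} discusses the limits of the results, and Section~\ref{sec-appen} proves the main theorem.

\section{Games with incomplete information}\label{sec-model}

The set of players is $I=\{1,\ldots,n\}$, with $n\ge2$. An \emph{information structure} consists of the following.
\begin{itemize}
\item A probability space $(\Omega,\Sigma,\lambda)$, with expectation $\bE$.
\item For each $i\in I$, a $\sigma$-algebra $\cT_i\subseteq\Sigma$, the information of player $i$.
\item For each $i\in I$, a $\cT_i$-measurable private value $\theta_i\colon\Omega\to[0,1]$.
\item A random variable $\theta_0\colon\Omega\to[0,1]$, the common state, which need not be observed.
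\end{itemize}
Put $\cF_i=\sigma(\theta_i)$ for $0\le i\le n$. Every countably generated $\sigma$-algebra has this form. Inclusions between $\sigma$-algebras are understood up to null sets. We write $\cT_{-i}=\bigvee_{j\ne i}\cT_j$, and similarly for other families.

A \emph{game} specifies nonempty compact metric action spaces $A_i$, with product $A$, and payoffs $u_i(a,\theta_0,\theta_i)$. All games are required to satisfy the following.

\begin{assum}[P]
Each $u_i\colon A\times[0,1]^2\to\bR$ is Borel and continuous in $a$, and $\bE\max_a|u_i(a,\theta_0,\theta_i)|<\infty$.
\end{assum}

Interdependent payoffs are covered by coding the relevant types into $\theta_0$. The model of \cite{HS}, under its Assumptions (P$'$) and (I), is the case of constant $\theta_0$ and independent $\cT_1,\ldots,\cT_n$.

Let $\cM(A_i)$ be the space of Borel probability measures on $A_i$. A behavioral strategy of player $i$ is a $\cT_i$-measurable map $g_i\colon\Omega\to\cM(A_i)$. A pure strategy is a $\cT_i$-measurable map into $A_i$. The expected payoff is
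$$U_i(g)=\bE\int_A u_i(a,\theta_0,\theta_i)\prod\nolimits_{j\in I}g_j(da_j).$$
A profile is an \emph{equilibrium} if no player gains from a behavioral deviation. We use the following standard fact; see \cite[Lemma~3.22]{Kal}.

\begin{fact}\label{fact-rand}
There is a Borel map $\Psi_i\colon\cM(A_i)\times[0,1]\to A_i$ such that $\Psi_i(\mu,\cdot)$ has law $\mu$ under Lebesgue measure, for every $\mu$.
\end{fact}

The payoff from $g_i$ is therefore the average over $z\in[0,1]$ of the payoffs from the pure strategies $\Psi_i(g_i,z)$. So a profile is an equilibrium as soon as no pure deviation is profitable.

\section{Secret diffuseness of information}\label{sec-sd}

We first recall the notion on which relative diffuseness rests.

\begin{defn}
A $\sigma$-algebra $\cT$ is \textbf{nowhere equivalent} to $\cG\subseteq\cT$ if every nonnull $D\in\cT$ has a subset $D_0\in\cT$ with $\lambda(D_0\triangle(D\cap G))>0$ for all $G\in\cG$.
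\end{defn}

Assumption (RD) of \cite{HS} says that each $\cT_i$ is nowhere equivalent to $\cF_i$. The next fact comes from \cite[Lemma~4.4]{HK} and \cite[Lemma~2]{HSS}. A version without countable generation is \cite[Theorem~1]{Ots}.

\begin{fact}\label{fact-ne}
$\cT$ is nowhere equivalent to $\cG$ if and only if some $\cT$-measurable random variable is uniform on $[0,1]$ and independent of $\cG$.
\end{fact}

Under correlation, a signal may matter to a player only because it tells her something about the others. Call a family $(\cG_i)_{i\in I}$ with $\cF_i\subseteq\cG_i\subseteq\cT_i$ \emph{belief-closed} if $\lambda(C\mid\cT_i)$ is $\cG_i$-measurable for all $i$ and all $C\in\cF_0\vee\cG_{-i}$. Define
$$\cH_i^0=\cF_i,\qquad \cH_i^{k+1}=\cH_i^k\vee\sigma\big(\lambda(C\mid\cT_i):C\in\cF_0\vee\cH_{-i}^k\big),\qquad \cH_i=\bigvee\nolimits_k\cH_i^k.$$
The $\sigma$-algebra $\cH_i$ describes the \emph{belief hierarchy} of player $i$.

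The events $C$ for which $\lambda(C\mid\cT_i)$ is measurable with respect to a given $\sigma$-algebra form a Dynkin system. It follows that $(\cH_i)$ is belief-closed, and that each $\cH_i$ is generated, up to null sets, by one random variable $h_i\colon\Omega\to[0,1]$. By induction on $k$, $(\cH_i)$ is the smallest belief-closed family. Put
$$\cH=\cF_0\vee\cH_1\vee\cdots\vee\cH_n,\qquad \cW_j=\cT_j\vee\cH.$$
The same Dynkin argument shows that $\lambda(C\mid\cT_i)$ is $\cH_i$-measurable for every $C\in\cH$. In other words,
\begin{equation}\label{eq-ci}
\cT_i\text{ and }\cH\text{ are conditionally independent given }\cH_i.
\end{equation}

Our condition of secret diffuseness is the following.

\begin{assum}[SD]
There are $\cT_i$-measurable random variables $Z_i$, $i\in I$, such that for every $j\in I$ the vector $Z_{-j}=(Z_i)_{i\ne j}$ is uniform on $[0,1]^{n-1}$ and independent of $\cW_j$.
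\end{assum}

Only one observer $j$ is considered at a time, so two opponents together may know a great deal about $Z_i$. By Fact~\ref{fact-ne}, (SD) implies that each $\cT_i$ is nowhere equivalent to $\cH_i$.

To obtain behavioral equilibria we impose the usual continuity condition, but only on the hierarchies.

\begin{assum}[AC]
The law of $(h_1,\ldots,h_n)$ is absolutely continuous with respect to the product of its marginals.
\end{assum}

This holds whenever the prior on types is absolutely continuous with respect to the product of its marginals, as in \cite{MW}.

\section{Existence of pure strategy equilibria}\label{sec-exist}

Call a behavioral profile $g$ \emph{hierarchy-measurable} if each $g_i$ is $\cH_i$-measurable. A pure profile $f$ \emph{purifies} such a $g$ if the conditional law of $f$ given $\cH$ is $\bigotimes_i g_i$. The two profiles then give the same action distributions and payoffs on every event in $\cH$.

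\begin{thm}\label{thm-main}
There is a game $\Gamma^*$ with continuous payoffs, depending only on $n$, such that the following are equivalent for every information structure.
\begin{enumerate}[(a)]
\item Assumption (SD) holds.
\item In every game, every hierarchy-measurable equilibrium is purified by a pure strategy equilibrium.
\item $\Gamma^*$ has a pure strategy equilibrium.
\end{enumerate}
Fix any uncountable compact metric spaces $A_1^*,\ldots,A_n^*$. Each of the next two statements implies (a)--(c), and under (AC) all five are equivalent.
\begin{enumerate}
\item[(d)] Every game has a pure strategy equilibrium.
\item[(e)] Every game with action spaces $A_1^*,\ldots,A_n^*$ has a pure strategy equilibrium.
\end{enumerate}
\end{thm}

The proof is in Section~\ref{sec-appen}. Because (d) always implies (a), every hypothesis on the information structure that guarantees pure strategy equilibria in all games is a special case of (SD). The next corollary locates the theorem of \cite{HS}.

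\begin{cor}\label{cor-ci}
Suppose that $\cT_1,\ldots,\cT_n$ are conditionally independent given $\cF_0$. Let $\cP_i$ be generated by the conditional law of $\theta_0$ given $\cT_i$. Then $\cH_i=\cF_i\vee\cP_i$, and (SD) holds if and only if each $\cT_i$ is nowhere equivalent to $\cF_i\vee\cP_i$.
\end{cor}

\begin{proof}
For $C\in\cF_0\vee\cT_{-i}$ we have $\lambda(C\mid\cT_i)=\bE[\lambda(C\mid\cF_0)\mid\cT_i]$, which is $\cP_i$-measurable. So $(\cF_i\vee\cP_i)$ is belief-closed. Since $\cF_i\vee\cP_i\subseteq\cH_i^1$, it is the smallest such family.

The necessity of nowhere equivalence was noted above. For sufficiency, use Fact~\ref{fact-ne} to choose a uniform $\cT_i$-measurable $Z_i$ independent of $\cH_i$. For bounded Borel $\varphi$, $G\in\cH_i$ and $C$ as above,
$$\bE[\varphi(Z_i)1_G1_C]=\bE[\varphi(Z_i)1_G\lambda(C\mid\cT_i)]=\bE[\varphi(Z_i)]\,\lambda(G\cap C).$$
Thus $Z_i$ is independent of $\cH_i\vee\cF_0\vee\cT_{-i}$. This $\sigma$-algebra contains $\sigma(Z_{-i})$ and every $\cW_j$ with $j\ne i$. Integrating out the coordinates of $Z_{-j}$ one at a time gives (SD).
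\end{proof}

If $\theta_0$ is constant and types are independent, then (AC) holds and (SD) is exactly (RD). This recovers Theorem~1 of \cite{HS}. When $\theta_0$ is not constant, the posterior cannot be left out.

\begin{exam}\label{ex-binary}
Let $\theta_0$ be $0$ or $1$ with equal probabilities. Given $\theta_0$, the players observe independent signals $t_i\in[0,1]$, with density $2t$ if $\theta_0=1$ and $2(1-t)$ otherwise. Let $\cF_1,\ldots,\cF_n$ be trivial. Then (RD) holds under the prior and under both conditional measures. But $\lambda(\theta_0=1\mid\cT_i)=t_i$, so $\cH_i=\cT_i$, and $\Gamma^*$ has no pure strategy equilibrium.

Hence the extension to a finite common state suggested in the concluding remarks of \cite{HS} needs the amendment in Corollary~\ref{cor-ci} when that state is unobserved.
\end{exam}

\section{Verifying secret diffuseness}\label{sec-verify}

\subsection{A linear criterion}

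Assumption (SD) imposes infinitely many nonlinear constraints on the players jointly. We show that it suffices to solve finitely many linear equations for one player at a time. The solutions need not be indicator functions.

\begin{thm}\label{thm-linear}
Assumption (SD) holds if and only if there are $\kappa>0$ and algebras $\cA_i$ of bounded real $\cT_i$-measurable functions, containing the constants, with the following property. Let $\cA$ be the algebra generated by $\cA_1,\ldots,\cA_n$. For every $i\in I$, $v\in\cA_i$ and finite $Y\subseteq\cA$, there is $\psi\in\cA_i$ with
\begin{equation}\label{eq-linear}
|\psi|\le1,\qquad \bE[v^2\psi^2]\ge\kappa\,\bE[v^2],\qquad \bE[\psi w\mid\cW_j]=0\quad(w\in Y,\ j\ne i).
\end{equation}
\end{thm}

\begin{proof}
Suppose that (SD) holds. Let $\cA_i$ consist of the functions of finitely many binary digits of $Z_i$. Take for $\psi$ a digit of $Z_i$, coded as $\pm1$, on which no member of $Y$ depends. Then \eqref{eq-linear} holds with $\kappa=1$.

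For the converse we construct the digits. Let $\alpha_1,\alpha_2,\ldots$ list $I\times\bN$, each element occurring infinitely often. For $s\ge0$ and $\alpha=(i,m)$ we define $x_\alpha^s\in\cA_i$ with $|x_\alpha^s|\le1$. For each $s$ only finitely many of these functions will be nonzero, and we shall have
\begin{equation}\label{eq-walsh}
\bE\Big[\prod\nolimits_{\beta\in S}x_\beta^s\Bigm|\cW_j\Big]=0\quad\text{for all $j$ and all finite nonempty }S\subseteq(I\setminus\{j\})\times\bN.
\end{equation}

Start with $x_\alpha^0=0$ for all $\alpha$. At step $s\ge1$, let $\alpha=\alpha_s=(i,m)$ and $v=\frac12\big(1-(x_\alpha^{s-1})^2\big)$. Let $Y$ consist of the functions
$$v\prod\nolimits_{\beta\in S}x_\beta^{s-1}\quad(S\text{ finite, possibly empty, }\alpha\notin S)\qquad\text{and}\qquad v\,x_\alpha^{r}\quad(r<s).$$
This set is finite. Take $\psi$ as in \eqref{eq-linear}, put $x_\alpha^s=x_\alpha^{s-1}+v\psi$, and leave the other functions unchanged. Since $0\le v\le1-|x_\alpha^{s-1}|$, we have $|x_\alpha^s|\le1$. A product in \eqref{eq-walsh} changes only if $\alpha\in S$. In that case $j\neq i$ and the change is $\psi w$ with $w\in Y$. So \eqref{eq-walsh} is preserved.

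Now fix $\alpha=(i,m)$. The second group of functions in $Y$ makes each increment of $(x_\alpha^s)_s$ orthogonal in $L^2$ to all earlier terms, and hence to all earlier increments. The squared norms of the increments therefore sum to at most $1$, and $x_\alpha^s$ converges in $L^2$ to a $\cT_i$-measurable function $x_\alpha$. At each of the infinitely many steps with $\alpha_s=\alpha$,
$$\frac{\kappa}{4}\,\bE\big[\big(1-(x_\alpha^{s-1})^2\big)^2\big]\le\bE\big[(x_\alpha^s-x_\alpha^{s-1})^2\big].$$
The right side tends to zero, so $x_\alpha=\pm1$ almost surely.

By boundedness and $L^2$ convergence, \eqref{eq-walsh} holds for the limits. Hence, conditionally on $\cW_j$, the signs $x_{(i,m)}$ with $i\ne j$ are independent and fair. The variables $Z_i=\sum_{m\ge1}2^{-m-1}(1+x_{(i,m)})$ satisfy (SD).
\end{proof}

\subsection{Dependence of finite rank}

Our first application is modelled on the decomposability condition of \cite{HSSZ}. It uses a conditional form of Lyapunov's theorem, which goes back to \cite{DE}. We include a proof by the extreme point method of \cite{Lin}.

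\begin{lem}\label{lem-lyap}
Let $\cT$ be nowhere equivalent to $\cG$, and let $w_1,\ldots,w_M$ be integrable and $\cT$-measurable. Then some $\cT$-measurable $\psi$ with values $\pm1$ satisfies $\bE[\psi w_m\mid\cG]=0$ for all $m$.
\end{lem}

\begin{proof}
The solutions with $|\psi|\le1$ form a nonempty, convex, weak$^*$ compact subset of $L^\infty(\cT)$. Let $\psi$ be an extreme point, and suppose that $|\psi|\le1-\varepsilon$ on a nonnull $D\in\cT$, where $\varepsilon>0$.

Fact~\ref{fact-ne}, applied on $D$, gives a partition $D_0,\ldots,D_M$ of $D$ with $\lambda(D_k\mid\cG)=\lambda(D\mid\cG)/(M+1)$. Choose a $\cG$-measurable unit vector $(c_0,\ldots,c_M)$ in the kernel of the $M\times(M+1)$ matrix $\big(\bE[w_m1_{D_k}\mid\cG]\big)$, and put $\varphi=\sum_kc_k1_{D_k}$. Then $\psi\pm\varepsilon\varphi$ are both in the set of solutions, and $\bE[\varphi^2]=\lambda(D)/(M+1)>0$. This contradicts extremality.
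\end{proof}

Let $\cG_i\subseteq\cT_i$. Say that the beliefs of player $i$ have \emph{finite rank over $\cG_i$} if there are integrable $\cT_i$-measurable functions $\rho_1,\ldots,\rho_M$ such that, for every $C\in\cF_0\vee\cT_{-i}$,
$$\lambda(C\mid\cT_i)=\sum\nolimits_m\gamma_m\rho_m$$
with real $\cG_i$-measurable coefficients $\gamma_m$, which may depend on $C$.

For example, let $\Omega$ be a product of type spaces, and let the prior have density $\sum_m q_m(t)\prod_l\rho_{lm}(t_l)$ with respect to the product of its marginals. If the sum is finite, the factors are nonnegative, the $\rho_{lm}$ are integrable, and $\theta_0$ and the $q_m$ are $\bigotimes_l\cG_l$-measurable, then integrating out $t_{-i}$ gives finite rank over $\cG_i$.

\begin{prop}\label{prop-rank}
Suppose that, for each $i$, the beliefs of player $i$ have finite rank over some $\cG_i\supseteq\cH_i$, and $\cT_i$ is nowhere equivalent to $\cG_i$. Then (SD) holds.
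\end{prop}

\begin{proof}
Let $\cA_i$ consist of all bounded $\cT_i$-measurable functions. Fix $i$ and a finite $Y\subseteq\cA$. Each member of $Y$ is a finite sum of products $w'w''$, with $w'\in\cA_i$ and $w''$ bounded and $\cT_{-i}$-measurable. By Lemma~\ref{lem-lyap}, there is $\psi\in\cA_i$ with values $\pm1$ such that $\bE[\psi w'\rho_m\mid\cG_i]=0$ for all $m$ and all the $w'$ that occur.

For $C\in\cF_0\vee\cT_{-i}$ we obtain $\bE[\psi w'\lambda(C\mid\cT_i)\mid\cG_i]=0$, by restricting to sets in $\cG_i$ on which the coefficients $\gamma_m$ are bounded. So $\bE[\psi w'1_G1_C]=0$ for all $G\in\cG_i$, that is,
\begin{equation}\label{eq-pooled}
\bE[\psi w'\mid\cG_i\vee\cF_0\vee\cT_{-i}]=0.
\end{equation}
The conditioning $\sigma$-algebra contains $\sigma(w'')$ and every $\cW_j$ with $j\ne i$. Thus \eqref{eq-linear} holds with $\kappa=1$.
\end{proof}

\begin{rmk}\label{rmk-pooled}
The proof of \eqref{eq-pooled} did not use $\cG_i\supseteq\cH_i$. Take $w'=1_D$. Then finite rank over \emph{any} $\sigma$-algebra to which $\cT_i$ is nowhere equivalent has the following consequence: for every nonnull $D\in\cT_i$, some nonzero bounded $\cT_i$-measurable $\varphi$ vanishes off $D$ and satisfies $\bE[\varphi\mid\cT_{-i}]=0$. Assumption (SD) does not require this, even for two players.
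\end{rmk}

\begin{exam}\label{ex-circle}
Let $n=2$, and let $\cF_0,\cF_1,\cF_2$ be trivial, so that $\cH$ is trivial and (AC) holds. Player 1 observes a uniform point $t_1$ of $\bR/\mathbb Z$. Player 2 observes $t_2=t_1+\varepsilon$, where $\varepsilon$ is independent of $t_1$ and uniform on $[0,\delta]$, with $0<\delta<1$. Then every game has a pure strategy equilibrium if and only if $\delta$ is rational.

Indeed, $\varepsilon$ is independent of each $t_i$ separately. If $N\delta$ is an integer for some $N\in\bN$, then $N\varepsilon$ is uniform modulo $1$, and $Z_i=Nt_i\bmod1$ satisfies (SD). Conversely, if $\varphi$ is bounded and $\bE[\varphi(t_1)\mid t_2]=0$, then the $k$-th Fourier coefficient of $\varphi$ vanishes unless $k\delta$ is a nonzero integer. For irrational $\delta$ this forces $\varphi=0$, so (SD) fails.

For $\delta=1/2$, every such $\varphi$ has period $1/2$, so no nonzero one is supported in $[0,1/4]$. By Remark~\ref{rmk-pooled}, existence in this case does not come from a finite rank decomposition.
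\end{exam}

\subsection{Gaussian information}

Let $\bG$ be a finite-dimensional vector space of centered, jointly Gaussian random variables, with inner product $\langle\xi,\eta\rangle=\bE[\xi\eta]$. An information structure is \emph{Gaussian} if $\cF_0$, $\cF_i$ and $\cT_i$ are generated by subspaces $F_0$ and $F_i\subseteq T_i$ of $\bG$. Let $P_i$ be the orthogonal projection onto $T_i$. The recursion
$$H_i^0=F_i,\qquad H_i^{k+1}=H_i^k+P_i\Big(F_0+\sum\nolimits_{j\ne i}H_j^k\Big)$$
stabilizes after finitely many steps at subspaces $H_i\subseteq T_i$.

Given $\cT_i$, a vector $X$ with coordinates in $\bG$ is Gaussian with mean $P_iX$ and nonrandom covariance. By induction $\cH_i^k=\sigma(H_i^k)$, and so $\cH_i=\sigma(H_i)$. Consequently $\cW_j$ is generated by $W_j=T_j+F_0+\sum_lH_l$, and
$$P_iW_j=H_i+P_iT_j.$$

\begin{thm}\label{thm-gauss}
A Gaussian information structure satisfies (SD) if and only if
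\begin{equation}\label{eq-rank}
H_i+P_iT_j\ne T_i\qquad\text{for all }i\ne j.
\end{equation}
Suppose in addition that the sum $H_1+\cdots+H_n$ is direct, as it is when the players' signals have a nonsingular joint covariance matrix. Then every game has a pure strategy equilibrium if and only if \eqref{eq-rank} holds.
\end{thm}

\begin{proof}
If the sum is direct, bases of the $H_i$ together form a nondegenerate Gaussian vector, and (AC) holds. So the second claim follows from the first and Theorem~\ref{thm-main}. For $\xi\in\bG$ write $\chi(\xi)=\exp(\sqrt{-1}\,\xi)$, so that $\bE\chi(\xi)=e^{-\|\xi\|^2/2}$.

\emph{Necessity.} Let $W$ be a subspace of $\bG$ with $P_iW=T_i$. Let $\varphi$ be bounded and $\cT_i$-measurable, with $\bE[\varphi\mid\sigma(W)]=0$. For $\zeta\in W$, the variable $\zeta-P_i\zeta$ is independent of $\cT_i$, so
$$0=\bE[\varphi\chi(\zeta)]=e^{-\|\zeta-P_i\zeta\|^2/2}\,\bE[\varphi\chi(P_i\zeta)].$$
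Uniqueness of Fourier transforms gives $\varphi=0$. If (SD) held and \eqref{eq-rank} failed for $(i,j)$, this would apply to $W=W_j$ and $\varphi=Z_i-1/2$, a contradiction.

\emph{Sufficiency.} We apply Theorem~\ref{thm-linear}. Let $\cA_i$ be the algebra of real-valued functions in the complex linear span of $\{\chi(\xi):\xi\in T_i\}$. Fix $i$, $v\in\cA_i$ and a finite $Y\subseteq\cA$. Choose a finite nonempty $\Lambda\subseteq\bG$ such that $Y$ lies in the span of $\{\chi(\eta):\eta\in\Lambda\}$.

By \eqref{eq-rank}, for each $j\ne i$ there is a nonzero $d_j\in T_i$ orthogonal to $P_iW_j$, and hence to $W_j$. For $y\in\bG$, expand the product
$$L(y)=\prod_{j\ne i}\prod_{\eta\in\Lambda}\big(1-e^{\langle d_j,\eta-y\rangle}\big)=\sum_{z\in K}\nu_z\,e^{-\langle z,y\rangle},$$
where $K\subseteq T_i$ is finite and the $\nu_z$ are real and nonzero. Each factor vanishes only on a hyperplane, so $K$ is nonempty. By the choice of $d_j$, the function $L$ vanishes on $\eta+W_j$ for all $\eta\in\Lambda$ and $j\ne i$.

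For $\xi\in T_i$ put
$$\Phi_\xi=\sum_{z\in K}\nu_z\,e^{\|\xi+z\|^2/2}\,\chi(\xi+z).$$
For every $y\in\bG$,
$$\bE[\Phi_\xi\chi(y)]=\sum_{z\in K}\nu_z\,e^{(\|\xi+z\|^2-\|\xi+z+y\|^2)/2}=e^{-\|y\|^2/2-\langle\xi,y\rangle}L(y).$$
Hence $\bE[\Phi_\xi\chi(\eta)\chi(\zeta)]=0$ whenever $\eta\in\Lambda$, $\zeta\in W_j$ and $j\neq i$. By linearity and uniqueness of Fourier transforms, $\bE[\Phi_\xi w\mid\cW_j]=0$ for $w\in Y$ and $j\ne i$. Since $w$ is real, every real multiple of $\operatorname{Re}\Phi_\xi$ solves the linear equations in \eqref{eq-linear}.

It remains to choose $\xi$ so that the two bounds in \eqref{eq-linear} hold. Take a nonzero $\xi_0\in T_i$ such that $\langle\xi_0,\cdot\rangle$ has a unique maximizer $z_0$ on $K$. Let $\xi=R\xi_0$, and divide $\Phi_\xi$ by the coefficient of $\chi(\xi+z_0)$. For $z\ne z_0$, the coefficient of $\chi(\xi+z)$ becomes a constant times $e^{-R\langle\xi_0,z_0-z\rangle}$. Half the real part of the normalized function is therefore
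$$\psi_R=\tfrac12\cos(R\xi_0+z_0)+\varepsilon_R,\qquad\text{where }\sup|\varepsilon_R|\to0\text{ as }R\to\infty.$$
So $|\psi_R|\le1$ for large $R$. By the Riemann--Lebesgue lemma, $\bE[v^2\psi_R^2]\to\bE[v^2]/8$. Thus \eqref{eq-linear} holds with $\kappa=1/9$ for large $R$.
\end{proof}

\begin{exam}\label{ex-gauss}
Let $\vartheta$, $\varepsilon_i$, $\eta_{ij}=\eta_{ji}$ and $\varepsilon_{ij}$ ($i\ne j$) be independent standard normal variables. The state is $\vartheta$. Player $i$ observes the signal $s_i=\vartheta+\varepsilon_i$, which spans $F_i$. For each opponent $j$ she also observes a noisy reading $y_{ij}=\eta_{ij}+\varepsilon_{ij}$ of a bilateral shock.

The signals have a nonsingular covariance matrix. The space $H_i$ is spanned by $s_i$, and $H_i+P_iT_j$ is spanned by $s_i$ and $y_{ij}$. Since $\dim T_i=n$, every game has a pure strategy equilibrium if and only if $n\ge3$.

Yet $P_i(\sum_{j\ne i}T_j)=T_i$. A player's belief about her opponents therefore determines her whole type. Moreover, by the necessity argument above, $\bE[\varphi\mid\cT_{-i}]=0$ forces $\varphi=0$ for bounded $\cT_i$-measurable $\varphi$. So no nontrivial event in $\cT_i$ is independent of $\cT_{-i}$, and no player has a finite rank decomposition as in Remark~\ref{rmk-pooled}.
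\end{exam}

Outside the Gaussian class, it is not enough that each player has a uniform variable hidden from each opponent.

\begin{exam}\label{ex-pair}
Let $n=3$, and let $\cF_0,\ldots,\cF_3$ be trivial. Put $e_k(t)=\cos(\pi kt)$, and let the types in $[0,1]^3$ have the positive continuous density
$$1+\sum_{k,l\ge1}2^{-k-l-1}e_k(t_1)\,e_l(t_2)\,e_{2^k3^l}(t_3).$$
The types are uniform and pairwise independent, and (RD) holds. Under (SD), the nonzero mean-zero functions $\varphi_i=Z_i-1/2$ would satisfy
$$0=\bE[\varphi_1\varphi_2\mid t_3]=\sum_{k,l\ge1}2^{-k-l-1}\Big(\int\varphi_1e_k\Big)\Big(\int\varphi_2e_l\Big)e_{2^k3^l}(t_3).$$
Every coefficient would vanish. This is impossible, because the $e_k$ form an orthogonal basis of the mean-zero functions. So $\Gamma^*$ has no pure strategy equilibrium.
\end{exam}

\section{Concluding remarks}\label{sec-conclusion}

Under (AC), secret diffuseness describes exactly the information structures on which all games with compact metric action spaces have pure strategy equilibria. A particular game may have one without (SD). The restriction to uncountable action spaces in Theorem~\ref{thm-main}(e) also matters: with finite actions and independent atomless types, private value games have pure strategy equilibria even when $\cF_i=\cT_i$ \cite{RR,MW}.

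Assumption (AC) is used only to produce a hierarchy-measurable equilibrium. By Theorem~\ref{thm-main}(b), any other existence theorem for such equilibria can replace it. It cannot simply be deleted. Simon \cite{Sim} gives a game with no measurable equilibrium. Adding independent private uniform signals to that game ensures (SD), but an equilibrium of the enlarged game would average to an equilibrium of the original one.

\section{Appendix}\label{sec-appen}

We use the following theorem of Balder \cite{Bal}, which extends the existence theorem of \cite{MW}.

\begin{fact}\label{fact-balder}
Consider finitely many players whose types have a joint law that is absolutely continuous with respect to the product of its marginals. Suppose that the action spaces are compact metric. Suppose that each payoff is jointly measurable, continuous in the action profile, and bounded in absolute value by an integrable function of the types. Then an equilibrium in behavioral strategies exists.
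\end{fact}

\begin{lem}\label{lem-behav}
Under (AC), every game has a hierarchy-measurable equilibrium.
\end{lem}

\begin{proof}
By (P), $u_i(\cdot,\theta_0,\theta_i)$ is an integrable random element of the separable Banach space $C(A)$. Let $\bar u_i(\cdot,h)$ be its conditional expectation given $h=(h_1,\ldots,h_n)$. Apply Fact~\ref{fact-balder} to the game with types $h_i$ and payoffs $\bar u_i$. This gives a hierarchy-measurable profile $g$ from which no player $i$ has a profitable $\cH_i$-measurable deviation in the original game.

Let $f_i$ be any pure strategy, and let $g_i'$ be its conditional law given $\cH_i$. By \eqref{eq-ci}, $g_i'$ is also its conditional law given $\cH$. Since $g_{-i}$, $\theta_0$ and $\theta_i$ are $\cH$-measurable,
$$U_i(f_i,g_{-i})=U_i(g_i',g_{-i})\le U_i(g).\qedhere$$
\end{proof}

We now define $\Gamma^*$. Every player has the action space
$$Q=[0,1]^{\bN}\times[0,1]\times[-1,1]^{\bN}.$$
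An action $(r_i,z_i,b_i)$ consists of a sequence of forecasts, a number, and a sequence of stakes.

\emph{Forecasts.} Let $p_{i1},p_{i2},\ldots$ list all monomials in $\theta_0$, $\theta_i$ and the variables $r_{lk}$ with $l\ne i$ and $k\in\bN$. By inserting copies of the constant monomial $1$, arrange that $p_{im}$ involves $r_{lk}$ only for $k<m$. The forecast loss of player $i$ is
$$S_i=\sum\nolimits_{m\ge1}2^{-m}(r_{im}-p_{im})^2.$$

\emph{Bets.} Let $c_{j1},c_{j2},\ldots$ list all functions of the form
$$p\cdot\prod\nolimits_{l\ne j}\cos(\pi k_lz_l),$$
where $p$ is a monomial (possibly $1$) in $\theta_0$ and the coordinates of $r_{-j}$, and the $k_l$ are nonnegative integers, not all zero. To each $c_{jm}$ assign a counterparty $\iota(j,m)\ne j$ whose integer $k_{\iota(j,m)}$ is nonzero. Winnings and liabilities are
$$B_j=\sum_{m\ge1}2^{-m}b_{jm}c_{jm},\qquad L_i=\sum_{(j,m):\,\iota(j,m)=i}2^{-m}b_{jm}c_{jm}.$$

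The payoff of player $i$ is $u_i=B_i-L_i-S_i$. The series converge uniformly, so $u_i$ is continuous on $Q^n\times[0,1]^2$. The construction has three properties:
\begin{enumerate}[(i)]
\item $p_{im}$ and $c_{im}$ do not involve the action of player $i$;
\item $\int_0^1L_i\,dz_i=0$, whatever the other variables are;
\item $\sum_iB_i=\sum_iL_i$.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm-main}]
(a)$\Rightarrow$(b). Let $g$ be a hierarchy-measurable equilibrium, and put $f_i=\Psi_i(g_i,Z_i)$. The vector $Z_{-1}$ is independent of $\sigma(Z_1)\vee\cH\subseteq\cW_1$, and $Z_1$ is independent of $\cH\subseteq\cW_2$. So $(Z_1,\ldots,Z_n)$ is uniform on $[0,1]^n$ and independent of $\cH$. Hence $f$ purifies $g$, and $U_j(f)=U_j(g)$ for all $j$.

Let $f_j'$ be a pure strategy of player $j$. The variables $f_j'$, $g_{-j}$, $\theta_0$ and $\theta_j$ are $\cW_j$-measurable. Conditioning on $\cW_j$ and using (SD), we get
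$$U_j(f_j',f_{-j})=U_j(f_j',g_{-j})\le U_j(g)=U_j(f).$$
Thus $f$ is an equilibrium.

(b)$\Rightarrow$(c). It suffices to exhibit a hierarchy-measurable equilibrium of $\Gamma^*$. Define $r_{im}=\bE[p_{im}\mid\cT_i]$ recursively in $m$. By induction and \eqref{eq-ci}, $r_{im}$ is $\cH_i$-measurable. Let each player announce these forecasts, draw $z_i$ uniformly, and set $b_i=0$.

Against this profile, every strategy of player $i$ has $L_i=0$, because the others stake nothing. It also has zero expected winnings, because the others draw their numbers uniformly. The stated forecasts minimize the expectation of $S_i$. So the profile is an equilibrium.

(c)$\Rightarrow$(a). Let $(r_i,z_i,b_i)_{i\in I}$ be a pure strategy equilibrium of $\Gamma^*$, and evaluate all the functions above along it. Consider the deviation in which player $i$ draws $z_i$ uniformly and chooses
$$\hat r_{im}=\bE[p_{im}\mid\cT_i],\qquad \hat b_{im}=\operatorname{sign}\bE[c_{im}\mid\cT_i].$$
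By (ii), her expected liability becomes zero. By (i), her expected forecast loss falls by $\Delta_i$ and her expected winnings become $V_i$, where
$$\Delta_i=\sum_m2^{-m}\,\bE\big[(r_{im}-\hat r_{im})^2\big],\qquad V_i=\sum_m2^{-m}\,\bE\big|\bE[c_{im}\mid\cT_i]\big|.$$
The deviation is not profitable, so $\bE[B_i-L_i]\ge\Delta_i+V_i$. Summing over $i$ and using (iii) shows that every $\Delta_i$ and every $V_i$ is zero. Thus, for all $i$ and $m$,
\begin{equation}\label{eq-truth}
r_{im}=\bE[p_{im}\mid\cT_i],\qquad \bE[c_{im}\mid\cT_i]=0.
\end{equation}

Put $\cG_i=\sigma(r_i)\subseteq\cT_i$. Since $\theta_i$ is one of the monomials $p_{im}$, we have $\cF_i\subseteq\cG_i$. By the first identity in \eqref{eq-truth} and the functional monotone class theorem, $\bE[X\mid\cT_i]$ is $\cG_i$-measurable for every bounded $\cF_0\vee\cG_{-i}$-measurable $X$. So $(\cG_i)$ is belief-closed, and $\cH_i\subseteq\cG_i$ for all $i$.

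The second identity and the monotone class theorem give
$$\bE\Big[\prod\nolimits_{l\ne j}\cos(\pi k_lz_l)\Bigm|\cT_j\vee\cF_0\vee\cG_{-j}\Big]=0$$
whenever the $k_l$ are not all zero. These cosine products have Lebesgue integral zero, and together with the constants they span a dense subspace of $C([0,1]^{n-1})$. Hence $z_{-j}$ is uniform and independent of $\cT_j\vee\cF_0\vee\cG_{-j}$. This $\sigma$-algebra contains $\cW_j$, so (SD) holds with $Z_i=z_i$.

(e)$\Rightarrow$(c). Each $A_i^*$ contains a Cantor set, which maps continuously onto the compact metric space $Q$. Since $Q$ is a product of intervals, Tietze's theorem extends this map, coordinate by coordinate, to a continuous surjection $\pi_i\colon A_i^*\to Q$. Compose the payoffs of $\Gamma^*$ with the maps $\pi_i$. By (e), the resulting game has a pure strategy equilibrium $f$.

A continuous surjection between compact metric spaces has a Borel right inverse. So every pure deviation in $\Gamma^*$ lifts to one in the composed game, and $(\pi_i\circ f_i)_{i\in I}$ is an equilibrium of $\Gamma^*$.

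Finally, (d) implies (e) trivially. Under (AC), (b) implies (d) by Lemma~\ref{lem-behav}.
\end{proof}

\end{document}
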